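\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\game}{\mathscr{G}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\bn}[1]{\|#1\|_{\mathrm{B}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Optimal Rates for Learning the Nash Equilibria of\\ Continuous-Action Graphical Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a graphical game with $n$ players, in-degree $d$ and $k$-dimensional actions from perturbed equilibria. Barik and Honorio learn a game whose equilibria are $\epsilon$-equilibria of the true game, but their $\epsilon$ does not vanish as the sample grows, and they leave open the recovery of the exact equilibrium set. We give two polynomial-time methods. Under mutual incoherence, the first reaches any accuracy $\epsilon$, with inclusions in both directions, from $O(d^2(k+\log n)/\epsilon^2)$ samples. It also recovers arbitrarily weak edges. The second recovers the exact equilibrium set, of dimension $r$, to Hausdorff distance $\epsilon$ from $O((r+k+\log n)/\epsilon^2)$ samples for small $\epsilon$. It requires the sampled equilibria to span that set, and needs neither sparsity nor incoherence. We prove matching lower bounds for both rates, including their dependence on the noise level.
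\end{abstract}

\section{INTRODUCTION}

An observer of a strategic system can often record what the agents do, but seldom what they earn. If the agents play a Nash equilibrium, each record is a noisy point of the equilibrium set. We ask how many records are needed to find the rest of that set, and to find who influences whom.

\paragraph{Graphical Games.}
In a graphical game \cite{KLS}, the payoff of a player depends on the other players only through its in-neighbors in a directed graph. We treat games in which an action is a vector of bounded length, and each player tries to match a linear function of the actions of its in-neighbors. Such linear responses are standard in the economics of networks \cite{BCZ}.

\paragraph{Learning Graphical Games.}
Our starting point is the theorem of Barik and Honorio \cite{BH} for this model. Under mutual incoherence and with $O(k^5d^3\log(dnk))$ samples, their block-regularized regression returns a game whose equilibria are $\epsilon$-equilibria of the true game. It recovers the graph if all edges are strong enough. Both $\epsilon$ and the required strength are at least a multiple of the noise variance, whatever the sample size. The inclusion also goes in one direction only, so true equilibria may be missed. Recovery of the exact equilibrium set is the first open direction that they name.

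\paragraph{Related Work.}
Games with finite action sets are learned from behavior in \cite{HO,GH}. The sequel \cite{BH2} to \cite{BH} allows nonparametric utilities, but it observes payoffs. Barbara et al.\ \cite{BPBC} give optimal rates for a different target, the set of payoff matrices compatible with observed play.

Regressing one player on the others is an errors-in-variables problem. As in \cite{RT,LW}, we subtract the noise variance from the Gram matrix. For a scalar response, Belloni, Rosenbaum and Tsybakov \cite{BRT} obtain the $\ell_1$ rate $d\sqrt{\log n/T}$ from $T$ samples under a sensitivity condition, together with a lower bound. Thus for $k=1$ our first rate has a known counterpart in regression. For vector actions, summing their $\ell_2$ bound over coordinates leads at best to $d^2k^2\log(nk)/\epsilon^2$ samples. Our first method is a spectral-norm form of block orthogonal matching pursuit \cite{EKB}. Its selection argument follows \cite{Tropp,Zhang}. Chen and Caramanis \cite{CC} analyze scalar matching pursuit with noisy independent covariates.

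Recovering the exact equilibrium set is a problem of subspace estimation in a maximum norm. Row-wise bounds for spectral methods, such as \cite{CLCPC}, depend on the coherence and condition number of the signal. Yan and Levin \cite{YL} remove coherence in a rank-one symmetric model. Our second method adapts to noisy data the determinant search used for rank-revealing factorizations and for spanners \cite{GE,AK,BMV}. We know of no earlier guarantee for the exact equilibrium set in this model.

\paragraph{Our Contribution.}
\textbf{1.~Correctness.} Theorem~\ref{thm:game} removes the error floor from both claims of \cite{BH} and adds the reverse inclusion. Theorem~\ref{thm:set} recovers the exact equilibrium set to any accuracy, and its dimension exactly, on an arbitrary graph.
\textbf{2.~Computational efficiency.} Both methods use polynomially many steps of linear algebra.
\textbf{3.~Sample complexity.} Both need a number of samples logarithmic in $n$ when the other parameters are fixed. Theorem~\ref{thm:lower} shows that both equilibrium rates are optimal.

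The main difficulty is that accurate weights do not give an accurate equilibrium set. That set is a bounded part of the kernel of a matrix, and an arbitrarily small error in the matrix can collapse the kernel. We therefore estimate the kernel directly. A determinant search finds fewer than $2r$ single-player measurements that determine every equilibrium stably, and we correlate all players with these measurements.

\section{PRELIMINARIES}

Player $i\in\{1,\dots,n\}$ has an action set $\act_i\subset\R^k$ and a set $S_i\not\ni i$ of at most $d$ in-neighbors. Let $\act=\prod_i\act_i$. For a game $\game$, the set $\NE_\epsilon(\game)$ consists of the joint actions at which no player gains more than $\epsilon$ by deviating. We write $\NE(\game)=\NE_0(\game)$.

\paragraph{Parametric Payoffs.}
As in \cite{BH}, there are matrices $W^*_{ij}\in\R^{k\times k}$, nonzero exactly for $j\in S_i$, with
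\[
u_i(x)=-\Big\|x_i-\sum_{j\in S_i}W^*_{ij}x_j\Big\|_2 .
\]
Let $L\subseteq\R^{nk}$ be the subspace on which all these expressions vanish, and let $r=\dim L$. Let $w$ bound the spectral norm of $[W^*_{ij}]_{j\in S_i}\in\R^{k\times k|S_i|}$ for every $i$.

\paragraph{Sampling.}
We observe $x^t=z^t+e^t$ for $t=1,\dots,T$, where the $z^t\in\NE(\game)$ are arbitrary and fixed. The noise entries are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. Let $Y=Z+N$ be the matrices with rows $x^t/\sqrt T$, $z^t/\sqrt T$ and $e^t/\sqrt T$. The learner chooses a number $\nu$, and we put
\[
\Sigma=Z^\top Z,\qquad \Gamma=Y^\top Y-\nu I .
\]
Let $\zeta$ bound the difference between $\nu$ and the variance of any noise entry. A known common variance gives $\zeta=0$, and the rates quoted above refer to this case. The choice $\nu=0$, $\zeta=\sigma^2$ is always available. We treat an unknown common variance after Theorem~\ref{thm:game}.

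\paragraph{Norms and Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Subscripts that are players, or sets of players, select blocks. The matrix $I_J$ consists of the columns of the $nk\times nk$ identity that belong to the players in $J$. Let $\bn{x}=\max_j\|x_j\|$. The same symbol denotes the induced operator norm, and $d_H$ is the Hausdorff distance in this norm. If $M$ is a row of $s$ blocks and $G$ is a column of $s$ blocks, then
\begin{equation}\label{eq:norms}
\|M\|\le\bn{M}\le\sqrt s\,\|M\|,\qquad
\|G\|\le\sqrt s\max_j\|G_j\|,\qquad
\|MG\|\le\bn{M}\max_j\|G_j\| .
\end{equation}
The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may change from line to line. We fix $\delta\in(0,1/2)$ and set $\ell=k+\log(n/\delta)$.

\section{MAIN RESULTS}

The first two assumptions come from \cite{BH}. Each of our methods uses just one of the other two.

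\begin{assumption}[Budgeted actions]\label{as:budget}
$\act_i=\{x_i\in\R^k:\|x_i\|\le b\}$ for all $i$.
\end{assumption}
\begin{assumption}[Zero utility]\label{as:zero}
All payoffs vanish at every equilibrium. Equivalently, $\NE(\game)=L\cap\act$.
\end{assumption}
\begin{assumption}[Mutual incoherence]\label{as:inc}
There are $\kappa>0$ and $\alpha\in(0,1]$ such that, for every $i$ with $S=S_i\ne\emptyset$ and every $l\notin S\cup\{i\}$, we have $\Sigma_{SS}\succeq\kappa I$ and $\bn{\Sigma_{lS}\Sigma_{SS}^{-1}}\le1-\alpha$.
\end{assumption}
\begin{assumption}[Coverage]\label{as:cov}
There is $\gamma>0$ such that $\Sigma\succeq\gamma xx^\top$ for all $x\in L$ with $\bn{x}\le1$.
\end{assumption}

We show below that Assumption~\ref{as:inc} follows from the assumptions of \cite{BH} whenever their bound on the weights is nontrivial.

Assumption~\ref{as:cov} holds for some $\gamma$ exactly when the $z^t$ span $L$. Some such condition is needed to learn $\NE(\game)$: the assumptions of \cite{BH} allow all $z^t$ to be zero. By the Kiefer--Wolfowitz theorem \cite{KW}, the set $L\cap\act$ always carries a distribution whose second moment satisfies the condition with $\gamma=b^2/r$. For an example, let every player match the average of its in-neighbors in a strongly connected graph. Then all players agree at equilibrium, $r=k$, and coverage says that the common action has second moment at least $\gamma I$. Assumption~\ref{as:inc} fails in this game as soon as one player has two in-neighbors.

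\paragraph{Learning the Game.}
Fix a threshold $\lambda>0$. For each player $i$, start with $J=\emptyset$ and compute the scores
\[
G_j=\Gamma_{ji}-\Gamma_{jJ}\Gamma_{JJ}^{-1}\Gamma_{Ji},\qquad j\ne i .
\]
If some $\|G_j\|$ exceeds $\lambda$, add a player with the largest $\|G_j\|$ to $J$ and repeat. Otherwise stop. Let $\hat W_{ij}^\top$ be block $j$ of $\Gamma_{JJ}^{-1}\Gamma_{Ji}$ for $j\in J$, and zero for $j\notin J$. These weights define a game $\hat\game$. Put
\[
\rho=\max\Big\{\kappa,\ \max_j\|\Sigma_{jj}\|\Big\},\qquad \Phi=\frac{\sigma^2(\rho+\sigma^2)}{\kappa^2}.
\]

\begin{theorem}\label{thm:game}
Suppose that Assumptions~\ref{as:budget}, \ref{as:zero} and \ref{as:inc} hold, and that
\[
T\ge\frac{C\Phi}{\alpha^2}\,d\Big(dk+\log\frac n\delta\Big),\qquad
\zeta\le\frac{\alpha\kappa}{20\sqrt d},\qquad
\lambda\ge\frac C\alpha\Big((1+w)\kappa\sqrt{\frac{\Phi\ell}{T}}+w\zeta\Big).
\]
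Let $\epsilon=6db\lambda/\kappa$. With probability at least $1-\delta$, the following claims hold.
\begin{enumerate}
\item For all $\eta\ge0$, $\NE_\eta(\hat\game)\subseteq\NE_{\eta+\epsilon}(\game)$ and $\NE_\eta(\game)\subseteq\NE_{\eta+\epsilon}(\hat\game)$.
\item Every edge of $\hat\game$ is an edge of $\game$. The two graphs are equal if $\|W^*_{ij}\|_F>3\sqrt k\,\lambda/\kappa$ for all $i$ and all $j\in S_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and write $S=S_i$, $\err=\Gamma-\Sigma$ and $\xi=\alpha\lambda/6$. Let $B$ be the column of blocks $W_{ij}^{*\top}$, $j\in S$. The matrix $V=I_i-I_SB$ satisfies $ZV=0$ by Assumption~\ref{as:zero}. Define $R=I_S\Sigma_{SS}^{-1/2}$, $M_l=\Sigma_{lS}\Sigma_{SS}^{-1}$ and
\[
P_l=I_l-I_SM_l^\top\quad(l\notin S\cup\{i\}),\qquad
P_j=\kappa I_S\Sigma_{SS}^{-1}I_S^\top I_j\quad(j\in S).
\]
Then $P_l^\top\Sigma I_S=0$ and $P_j^\top\Sigma I_S=\kappa I_j^\top I_S$. Although the method is adaptive, we need to control $\err$ only on these fixed matrices. All lemmas are proved in the appendices.

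\begin{lemma}[Error in fixed directions]\label{lem:test}
With probability at least $1-\delta$, for all $i$ and all $P\in\{I_j,P_j:j\ne i\}$,
\[
\|P^\top\err V\|\le\xi,\qquad
\|P^\top\err R\|\le\frac\alpha8\sqrt{\frac\kappa d},\qquad
\|R^\top\err R\|\le\frac12 .
\]
\end{lemma}

Assume this event. If $S=\emptyset$, all scores have norm at most $\xi$ and the method stops at once. Otherwise $\Gamma_{SS}\succeq\Sigma_{SS}/2$, so
\begin{equation}\label{eq:inv}
\|\Sigma_{SS}^{1/2}\Gamma_{SS}^{-1}\|\le2/\sqrt\kappa,\qquad\|\Gamma_{SS}^{-1}\|\le2/\kappa .
\end{equation}

We show by induction that $J\subseteq S$. Suppose that this holds in the current round. Then $\Gamma_{JJ}$ is invertible. Let $\hat B$ be $\Gamma_{JJ}^{-1}\Gamma_{Ji}$ padded with zeros to the size of $B$, and put $\Delta=B-\hat B$ and $g=\max_{j\in S}\|G_j\|$. The scores are $G_j=I_j^\top\Gamma(V+I_S\Delta)$. In particular,
\begin{equation}\label{eq:score}
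G_S=I_S^\top\err V+\Gamma_{SS}\Delta,
\qquad\text{and hence}\qquad
\|\Sigma_{SS}^{1/2}\Delta\|\le2\sqrt{d/\kappa}\,(g+\xi)
\end{equation}
by \eqref{eq:norms} and \eqref{eq:inv}. For $l\notin S\cup\{i\}$ we have
\[
G_l-M_lG_S=P_l^\top\Gamma(V+I_S\Delta)=P_l^\top\err V+P_l^\top\err R\,\Sigma_{SS}^{1/2}\Delta .
\]
Assumption~\ref{as:inc}, Lemma~\ref{lem:test} and \eqref{eq:score} now give
\[
\|G_l\|\le(1-\alpha)g+\xi+\frac\alpha4(g+\xi)
\le\Big(1-\frac{3\alpha}4\Big)g+\frac{5\alpha}{24}\lambda<\max\{g,\lambda\}.
\]
So $l$ is not selected. As $G_j=0$ for $j\in J$, each addition is a new member of $S$. The method therefore stops after at most $d$ additions, with no false edge.

At the end $g\le\lambda$, and \eqref{eq:score} gives $\|\Delta\|\le3\sqrt d\,\lambda/\kappa$. For every $x\in\act$, the payoffs of player $i$ in the two games differ by at most $\|\Delta^\top x_S\|\le3db\lambda/\kappa=\epsilon/2$. The gain from any deviation thus differs by at most $\epsilon$. This proves the first claim.

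For the second claim, put $O=\Gamma_{SS}^{-1}I_S^\top\err V$, so that $\Delta=\Gamma_{SS}^{-1}G_S-O$ and $I_S^\top\Gamma(V-I_SO)=0$. For $j\in S$ the matrix $P_j$ is supported on $S$, so $P_j^\top\Gamma(V-I_SO)=0$. This reads
\[
\kappa O_j=P_j^\top\err V-P_j^\top\err R\,\Sigma_{SS}^{1/2}O .
\]
By \eqref{eq:inv}, $\|\Sigma_{SS}^{1/2}O\|\le2\xi\sqrt{d/\kappa}$, and so $\kappa\|O_j\|\le5\xi/4\le\lambda$. Let $S'=S\setminus J$ be the set of missed in-neighbors. The final $G_S$ vanishes outside $S'$, so $\|G_S\|\le\sqrt{|S'|}\,\lambda$. Since $\Delta_{S'}=B_{S'}$, we get $\|B_{S'}\|\le3\sqrt{|S'|}\,\lambda/\kappa$. The matrix $B_{S'}$ has $k$ columns, and therefore
\[
\sum_{j\in S'}\|W^*_{ij}\|_F^2\le9k|S'|\lambda^2/\kappa^2 .
\]
Under the stated condition on the weights, this forces $S'=\emptyset$.
\end{proof}

\paragraph{Comparison with the Earlier Theorem.}
Both proofs work player by player, so consider one player with $d$ in-neighbors. Put $H=\Sigma+\sigma^2I$. Barik and Honorio assume that the absolute entries of $H_{lS}H_{SS}^{-1}$ sum to at most $1-\alpha$, which implies $\bn{H_{lS}H_{SS}^{-1}}\le1-\alpha$. Let $C_{\min}$ be the least eigenvalue of $H_{SS}$ and $W_{\max}$ the largest absolute entry of the weights. Their regularizer must exceed $24\sigma^2kW_{\max}/\alpha$. Hence their bound on $\|\hat W_{ij}-W^*_{ij}\|_F$ exceeds
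\[
\frac{24k^{3/2}\sqrt d\,\sigma^2}{\alpha C_{\min}}\cdot kW_{\max}
\]
for every $T$. Their $\epsilon$ is $db$ times their bound, and their threshold for edges is twice their bound.

Now $\|W^*_{ij}\|_F\le kW_{\max}$. So unless $\sigma^2\le\alpha C_{\min}/(24\sqrt d)$, their bound is met by $\hat W=0$ and no edge passes their threshold. If this inequality holds, then $\kappa=C_{\min}-\sigma^2$ satisfies $\sqrt d\,\sigma^2/\kappa\le\alpha/23$. The identity
\[
\Sigma_{lS}\Sigma_{SS}^{-1}=H_{lS}H_{SS}^{-1}(I+\sigma^2\Sigma_{SS}^{-1})
\]
then gives Assumption~\ref{as:inc} with $22\alpha/23$ in place of $\alpha$, and even $\zeta=\sigma^2$ is allowed in Theorem~\ref{thm:game}. Thus our theorem applies whenever their bound is nontrivial. With no knowledge of the variances, our limiting $\epsilon$ is smaller than theirs by a factor of order $k^{3/2}$, because $w\le k\sqrt d\,W_{\max}$. With $\zeta=0$, our $\epsilon$ and our threshold for edges both tend to zero, at every noise level.

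\paragraph{Unknown Variance.}
Suppose that the noise entries share an unknown variance $\nu^*\le\sigma^2$. By \eqref{eq:xi} below, with probability at least $1-\delta$ every block of $Y^\top Y-\nu^*I-\Sigma$ has norm at most $\eta_0=C\kappa\sqrt{\Phi\ell/T}$. Choose the largest $\nu$ for which some positive semidefinite matrix is within $\eta_0$ of $Y^\top Y-\nu I$ in every block. This is a semidefinite program, related to the projection in \cite{DZ}. The matrix $\Sigma$ shows that $\nu\ge\nu^*$.

If $d_0$ is the smallest in-degree, $\ker\Sigma$ contains a unit vector supported on $d_0+1$ players. Evaluating the semidefinite matrix on this vector gives $0\le\nu^*-\nu+2(d_0+1)\eta_0$. The proof of Lemma~\ref{lem:test} allows $\nu$ to depend on the data. So Theorem~\ref{thm:game} applies with $\zeta=2(d_0+1)\eta_0$. The error still vanishes, and the sample size grows by a factor $O((d_0+1)^2)$.

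\paragraph{Learning the Exact Equilibrium Set.}
The second method takes $\gamma$ and $\nu$ as input. It does not need $r$. Assign each sample to one of two folds by a fair coin. Form $\Gamma_1$ and $\Gamma_2$ as we formed $\Gamma$, normalizing each by the size of its fold. Put
\[
\mu=\gamma/4000,\qquad K=(\Gamma_1+2\mu I)/(12\mu).
\]
A \emph{probe} is a unit vector in $\R^{nk}$ supported on one player. We maintain a matrix $Q$ whose columns are mutually orthogonal probes. Its \emph{volume} is $\det(Q^\top KQ)$. Initially $Q$ is empty and has volume $1$.
\begin{enumerate}
\item If deleting a column at least doubles the volume, delete it. Otherwise, if appending a probe orthogonal to $Q$ at least doubles the volume, append it. Repeat until neither move is possible.
\item Let $\widetilde Q$ have columns $Qy$, where $y$ runs over orthonormal eigenvectors of $Q^\top\Gamma_1Q$ with eigenvalue above $2\mu$.
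\item Let $\hat L$ be the column space of $\Gamma_2\widetilde Q$. Return $\hat L\cap\act$.
\end{enumerate}

\begin{theorem}\label{thm:set}
Suppose that Assumptions~\ref{as:budget}, \ref{as:zero} and \ref{as:cov} hold, that $r\ge1$ and $\zeta\le c\gamma$, and that
\begin{equation}\label{eq:burn}
T\ge C\Big(\frac{\sigma^2}\gamma+\frac{\sigma^4}{\gamma^2}\Big)r\ell+C\frac{b^2}\gamma\log\frac{2r}\delta .
\end{equation}
With probability at least $1-\delta$, the method makes $O(r\log(2b^2/\gamma))$ moves, $\dim\hat L=r$, and
\[
d_H\big(\hat L\cap\act,\ \NE(\game)\big)\le
Cb\left(\sqrt{\frac{\sigma^2(r+\ell)}{\gamma T}+\frac{\sigma^4\ell}{\gamma^2T}}+\frac\zeta\gamma\right).
\]
\end{theorem}

\begin{proof}
Coverage implies that $\Sigma$ has column space $L$. Write $\Sigma=A^\top A$, where $A\in\R^{r\times nk}$ has rank $r$. Then $L=\{A^\top\theta:\theta\in\R^r\}$, and Assumption~\ref{as:cov} becomes
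\begin{equation}\label{eq:cov}
\sqrt\gamma\,\|\theta\|\le\bn{A^\top\theta}\qquad\text{for all }\theta\in\R^r .
\end{equation}
We first check that both folds inherit coverage, and that $\Gamma_1$ is comparable to $\Sigma$ on sparse vectors.

\begin{lemma}[First fold]\label{lem:first}
With probability at least $1-\delta/2$, the following hold. Each fold has at least $T/3$ samples. The normalized equilibrium matrices of the folds are $U_1A$ and $U_2A$, where $I/2\preceq U_a^\top U_a\preceq2I$. Every $v$ supported on at most $2r$ players satisfies
\begin{equation}\label{eq:sand}
\tfrac14\|Av\|^2-\mu\|v\|^2\le v^\top\Gamma_1v\le3\|Av\|^2+\mu\|v\|^2 .
\end{equation}
\end{lemma}

On this event, the next two lemmas hold deterministically. The first says that the selected probes control the actions of all players.

\begin{lemma}[Volume search]\label{lem:vol}
Step 1 stops after $O(r\log(2b^2/\gamma))$ moves, with fewer than $2r$ columns. The final $Q$ satisfies $\bn{x}\le10\|Q^\top x\|$ for all $x\in L$.
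\end{lemma}

\begin{lemma}[Right inverse]\label{lem:right}
The matrix $\widetilde Q$ has $r$ columns, and $A\widetilde Q$ is invertible. The matrix $R=\widetilde Q(A\widetilde Q)^{-1}$ satisfies $AR=I$, $\|R\|^2\le C/\gamma$ and $\|R\|_F^2\le C\ell/\gamma$.
\end{lemma}

The Frobenius bound does not grow with $r$. This is what keeps $r$ out of the $\sigma^4$ term of the rate. Let $N_2$ be the normalized noise matrix of the second fold. The space $\hat L$ is also the column space of $\Gamma_2R$. Using $AR=I$, we obtain
\[
\Gamma_2R=A^\top\Psi+F,\qquad
\Psi=U_2^\top U_2+U_2^\top N_2R,\qquad
F=N_2^\top U_2+(N_2^\top N_2-\nu I)R .
\]
The noise in $\Psi$ only changes the basis of $L$. All the error in the subspace comes from $F$.

\begin{lemma}[Second fold]\label{lem:second}
Condition on a split and a first fold for which the event of Lemma~\ref{lem:first} holds. With probability at least $1-\delta/2$, we have $\|U_2^\top N_2R\|\le1/4$ and
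\[
\max_j\|F_j\|\le C\sigma\sqrt{\frac{r+\ell}T}+\frac C{\sqrt\gamma}\Big(\sigma^2\sqrt{\frac\ell T}+\zeta\Big).
\]
\end{lemma}

It follows that $\|\Psi^{-1}\|\le4$. Put $\eta=4\max_j\|F_j\|/\sqrt\gamma$, which is at most $1/2$ by the hypotheses. The linear map $\phi(A^\top\theta)=A^\top\theta+F\Psi^{-1}\theta$ sends $L$ onto $\hat L$. By \eqref{eq:cov},
\[
\bn{\phi(x)-x}\le\eta\bn{x}\qquad\text{for all }x\in L .
\]
So $\phi$ is injective and $\dim\hat L=r$. If $x\in L\cap\act$, then $\phi(x)/(1+\eta)$ lies in $\hat L\cap\act$ and is within $2\eta b$ of $x$. If $\phi(x)\in\act$, then $(1-\eta)x$ lies in $L\cap\act$ and is within $2\eta b$ of $\phi(x)$. Hence $d_H\le2\eta b$.
\end{proof}

\paragraph{Lower Bounds.}
An \emph{instance} is a game together with $T$ of its equilibria. In the next theorem the noise entries are $\mathcal N(0,\sigma^2)$. The learner knows all the parameters of the class and has unlimited time. It must succeed with probability at least $2/3$ on each instance of the class.

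\begin{theorem}\label{thm:lower}
Let $d\ge2$, $n\ge Cd$, $b^2\ge Ck\kappa$ and $T\ge Cd(dk+\log n)$. Consider the instances that satisfy Assumptions~\ref{as:budget}--\ref{as:inc} with $\alpha=1/4$, $w=2$ and $\rho\le6\kappa$. Put $\Phi_0=\sigma^2(\kappa+\sigma^2)/\kappa^2$.
\begin{enumerate}
\item If a learner returns a set $\mathcal K$ with $\NE(\game)\subseteq\mathcal K\subseteq\NE_\epsilon(\game)$, then
\[
\epsilon\ge cb\min\Big\{1,\ d\sqrt{\Phi_0\,(k+\log(n/d))/T}\Big\}.
\]
\item If a learner recovers the graph whenever all edges have $\|W^*_{ij}\|_F\ge\beta$, then $\beta\ge c\min\{1,\sqrt{\Phi_0\log n/T}\}$.
\end{enumerate}
Next let $r\ge1$, $n\ge Cr$, $b^2\ge Cr\gamma$ and $T\ge Cr$. Consider the instances with $\dim L=r$ that satisfy Assumptions~\ref{as:budget}, \ref{as:zero} and \ref{as:cov}.
\begin{enumerate}\setcounter{enumi}{2}
\item If a learner returns a set within Hausdorff distance $\epsilon$ of $\NE(\game)$, then
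\[
\epsilon\ge cb\min\left\{1,\ \sqrt{\frac{\sigma^2(r+k+\log n)}{\gamma T}+\frac{\sigma^4(k+\log n)}{\gamma^2T}}\right\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Lower bounds for regression do not apply directly, since here every covariate is itself a player, with a budget and an equilibrium condition of its own.

\paragraph{Sample and Time Complexity.}
Let $\zeta=0$ and fix $\delta$. For $\epsilon\le b$, Theorem~\ref{thm:game} needs
\[
T=O\Big(\frac{\Phi(1+w)^2b^2}{\alpha^2}\cdot\frac{d^2(k+\log n)}{\epsilon^2}\Big)
\]
samples. The set $\NE_\epsilon(\hat\game)$ then lies between $\NE(\game)$ and $\NE_{2\epsilon}(\game)$. This rate matches Theorem~\ref{thm:lower} when $n\ge d^2$ and $1/\alpha$, $w$ and $\rho/\kappa$ are bounded. With $\Phi$, $\alpha$ and $w$ fixed, edges of Frobenius norm at least $\beta$ are recovered from $O(d^2k+d\log n+k(k+\log n)/\beta^2)$ samples, for every $\beta>0$. For $\epsilon\le\min\{\sigma,b/\sqrt r\}$, Theorem~\ref{thm:set} needs
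\[
T=O\Big(\frac{b^2}{\epsilon^2}\Big[\frac{\sigma^2}\gamma(r+k+\log n)+\frac{\sigma^4}{\gamma^2}(k+\log n)\Big]\Big)
\]
samples, because this quantity dominates \eqref{eq:burn}. Every term matches Theorem~\ref{thm:lower}.

Forming the Gram matrices takes $O(n^2k^2T)$ operations. The first method then solves at most $d$ linear systems per player. A move of the second method takes one inversion of size at most $2r$ and $n$ eigenvalue problems of size at most $k$.

\paragraph{Concluding Remarks.}
Three questions remain. We have not shown that the minimum sample sizes in Theorems~\ref{thm:game} and \ref{thm:set} are necessary. Our threshold for edges matches the lower bound only for bounded $k$. Finally, we do not know the best dependence of Theorem~\ref{thm:game} on $\alpha$, $w$ and $\rho/\kappa$.

\appendix
\section{Proofs of Theorems and Lemmas}

\subsection{Proof of Lemma~\ref{lem:test}}
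Write $\err=\Xi+D$, where $\Xi=Z^\top N+N^\top Z+N^\top N-\E N^\top N$. The matrix $D$ is diagonal and $\|D\|\le\zeta$. Let $P,Q$ be fixed matrices with at most $q$ columns, and let $\tau=\sqrt{(q+\log(n/\delta))/T}$. By Lemma~\ref{lem:conc}, with probability at least $1-\delta/(5n^2)$,
\begin{equation}\label{eq:xi}
\|P^\top\Xi Q\|\le C\sigma\tau\big(\|ZP\|\|Q\|+\|P\|\|ZQ\|\big)+C\sigma^2(\tau+\tau^2)\|P\|\|Q\| .
\end{equation}
We use this for at most $5n^2$ pairs. The resulting event does not involve $\nu$.

For $q\le dk$, the hypothesis on $T$ gives $\sqrt\Phi\,\tau\le c\alpha/\sqrt d$. Also $\sigma^2\le\kappa\Phi$, since $\rho\ge\kappa$. Hence
\[
\sigma\sqrt\rho\,\tau+\sigma^2(\tau+\tau^2)\le C\kappa\sqrt\Phi\,\tau .
\]
Every $P$ in the lemma vanishes on block $i$ and satisfies $\|P\|\le\sqrt2$ and $\|ZP\|\le\sqrt\rho$. Indeed, $\|M_l\|\le1$, and $ZP_l$ is an orthogonal projection of $ZI_l$. For $j\in S$ we have $\|P_j\|\le1$ and $\|ZP_j\|^2=\kappa^2\|(\Sigma_{SS}^{-1})_{jj}\|\le\kappa$. Moreover $ZV=0$, $\|V\|\le1+w$, $\|ZR\|=1$ and $\|R\|\le\kappa^{-1/2}$.

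Take $q=k$ and note that $P^\top DV=-P^\top DI_SB$. This gives
\[
\|P^\top\err V\|\le C(1+w)\kappa\sqrt{\Phi\ell/T}+\sqrt2\,w\zeta\le\xi .
\]
Taking $q=dk$ gives
\[
\|P^\top\err R\|\le C\sqrt{\kappa\Phi}\,\tau+\frac{\sqrt2\,\zeta}{\sqrt\kappa},\qquad
\|R^\top\err R\|\le C\sqrt\Phi\,\tau+\frac\zeta\kappa .
\]
The last two claims follow, because $\sqrt2/20<1/8$. \qed

\subsection{Proof of Lemma~\ref{lem:first}}
Write $z^t=A^\top\theta^t$. The matrices $\theta^t\theta^{t\top}/T$ sum to $I$, and by \eqref{eq:cov} each has norm at most $b^2/(\gamma T)$. Taking traces shows that $r\gamma\le b^2$.

We use the following case of the matrix Chernoff bound \cite{Tropp2}. If independent positive semidefinite $r\times r$ matrices have norms at most $h$ and expected sum $I/2$, then their sum is at least $I/3$ except with probability $re^{-1/(36h)}$. Apply it, for each fold, to the matrices above and to the scalars $1/T$. By \eqref{eq:burn}, with probability at least $1-\delta/4$ each fold has between $T/3$ and $2T/3$ samples, and its matrix sum lies between $I/3$ and $2I/3$. This proves the first two statements.

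Condition on the split, and let $N_1$ be the normalized noise matrix of the first fold. Then
\[
v^\top\Gamma_1v=\|U_1Av\|^2+2(Av)^\top U_1^\top N_1v+v^\top(N_1^\top N_1-\nu I)v .
\]
Put $\tau=\sqrt{r\ell/T}$. Apply Lemma~\ref{lem:conc} with $q=2rk$, and take a union bound over at most $n^{2r}$ supports. With probability at least $1-\delta/4$, for all $v$ in question, the middle term is at most
\[
C\sigma\tau\|Av\|\|v\|\le\tfrac14\|Av\|^2+C\sigma^2\tau^2\|v\|^2
\]
in absolute value, and the last term is at most $(C\sigma^2(\tau+\tau^2)+\zeta)\|v\|^2$ in absolute value. By the hypotheses, the coefficients of $\|v\|^2$ sum to at most $\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:vol}}
For $v$ supported on at most $2r$ players, \eqref{eq:sand} gives
\begin{equation}\label{eq:K}
\frac{\|Av\|^2}{48\mu}+\frac{\|v\|^2}{12}\le v^\top Kv\le\frac{\|Av\|^2}{4\mu}+\frac{\|v\|^2}4 .
\end{equation}
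In particular, $Q^\top KQ$ is positive definite while $Q$ has at most $2r$ columns.

Suppose that $Q$ has exactly $2r$ columns. The kernel of $AQ$ has dimension at least $r$, so $Q^\top KQ$ has at least $r$ eigenvalues not above $1/4$. Its inverse then has trace at least $4r$, and so has a diagonal entry at least $2$. By Cramer's rule, deleting the corresponding column multiplies the volume by that entry. Deletions have priority, so $Q$ never has more than $2r$ columns and ends with fewer.

Every probe $q$ satisfies $\|Aq\|\le b$, so the diagonal entries of $Q^\top KQ$ are at most $b^2/\mu$. By Hadamard's inequality the volume is at most $(b^2/\mu)^{2r}$. Each move doubles it, which bounds the number of moves.

Appending a probe $q$ orthogonal to $Q$ multiplies the volume by the Schur complement
\[
\min_y\,(q-Qy)^\top K(q-Qy).
\]
This is a quadratic form in $q$, so one eigenvector computation finds the best probe of each player. At the end the form is below $2$ for every such $q$. By \eqref{eq:K}, the minimizing $v=q-Qy$ has $\|Av\|^2\le96\mu$ and $1+\|y\|^2=\|v\|^2\le24$.

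Now let $q$ be any probe. Its component $(I-QQ^\top)q$ is supported on the same player, and so is a multiple of a probe orthogonal to $Q$, or is zero. Hence $q=Qy+v$ with
\[
\|Av\|\le10\sqrt\mu,\qquad\|y\|\le\|Q^\top q\|+\sqrt{23}\,\|(I-QQ^\top)q\|\le5 .
\]
For $x=A^\top\theta$, maximize $q^\top x$ over all probes. This gives $\bn{x}\le5\|Q^\top x\|+10\sqrt\mu\,\|\theta\|$. By \eqref{eq:cov}, the last term is at most $\bn{x}/2$. \qed

\subsection{Proof of Lemma~\ref{lem:right}}
Let $M=AQQ^\top A^\top$ have eigenvalues $m_1\ge\dots\ge m_r$. Lemma~\ref{lem:vol} and \eqref{eq:cov} give
\begin{equation}\label{eq:M}
\sqrt\gamma\,\|\theta\|\le\bn{A^\top\theta}\le10\|M^{1/2}\theta\| .
\end{equation}
So $m_r\ge\gamma/100=40\mu$. By \eqref{eq:sand}, the $a$th largest eigenvalue of $Q^\top\Gamma_1Q$ is at least $m_a/4-\mu\ge9\mu$ for $a\le r$, and at most $\mu$ for $a>r$. Thus $\widetilde Q$ has $r$ columns. Also $\widetilde Q^\top\Gamma_1\widetilde Q\preceq3(A\widetilde Q)^\top(A\widetilde Q)+\mu I$. The square of the $a$th singular value of $A\widetilde Q$ is therefore at least $(m_a/4-2\mu)/3\ge m_a/15$. The columns of $\widetilde Q$ are orthonormal, so
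\[
\|R\|^2\le15/m_r\le1500/\gamma,\qquad\|R\|_F^2\le15\operatorname{tr}M^{-1}.
\]

To bound the trace, take $\theta=M^{-1/2}g$ with $g$ standard Gaussian. By the right inequality in \eqref{eq:M}, each of the $n$ blocks of $A^\top\theta$ is a Gaussian vector in $\R^k$ with covariance at most $100I$. The Gaussian tail bound and a union bound give $\E\bn{A^\top\theta}^2\le C(k+\log n)$. The left inequality in \eqref{eq:M} then yields
\[
\gamma\operatorname{tr}M^{-1}=\gamma\,\E\|\theta\|^2\le C\ell . \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:second}}
After conditioning, $R$ and $U_2$ are fixed. Lemma~\ref{lem:conc} and a union bound over $j$ give
\[
\|U_2^\top N_2R\|\le C\sigma\sqrt{\frac{r+\ell}{\gamma T}}\le\frac14,\qquad
\|I_j^\top N_2^\top U_2\|\le C\sigma\sqrt{\frac{r+\ell}T}.
\]
Also $\|(\E N_2^\top N_2-\nu I)R\|\le C\zeta/\sqrt\gamma$. It remains to bound $I_j^\top\Xi_2R$, where $\Xi_2=N_2^\top N_2-\E N_2^\top N_2$.

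We use a grouping argument familiar from compressed sensing. Multiplying $R$ on the right by an orthogonal matrix, we may assume that its columns are orthogonal and have nonincreasing norms. Cut them into consecutive groups $R^{(1)},R^{(2)},\dots$ of $q=\lceil\ell\rceil$ columns, the last possibly shorter. Then $\|R^{(h+1)}\|^2\le\|R^{(h)}\|_F^2/q$. By Lemma~\ref{lem:right},
\[
\sum_h\|R^{(h)}\|^2\le\|R\|^2+\|R\|_F^2/q\le C/\gamma .
\]
There are at most $n^2k$ pairs $(j,h)$, and $\log(n^2k/\delta)\le2\ell$. Apply Lemma~\ref{lem:conc} to each pair. With $\tau=\sqrt{\ell/T}$, we get
\[
\|I_j^\top\Xi_2R\|^2\le\sum_h\|I_j^\top\Xi_2R^{(h)}\|^2\le C\sigma^4(\tau+\tau^2)^2/\gamma .
\]
Finally, $\sigma^2\tau^2/\sqrt\gamma\le\sigma\tau$ by \eqref{eq:burn}. With suitable constants, the total failure probability is at most $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
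Our games consist of disjoint small groups, each with a distinguished \emph{head}, and of further players called \emph{followers}. The followers respond to the heads through a block matrix $\Omega$. It has at most one nonzero block row, and $\bn{\Omega}\le1/4$. Nobody responds to a follower. The target of a follower is always within the budget, so its equilibrium payoff is zero. Only $\Omega$ is unknown. We draw the $T$ equilibria independently. We first show that, for each $\Omega$, the instance lies in the required class with probability at least $9/10$. Fix a unit vector $f\in\R^k$.

\paragraph{Games for claims 1 and 2.}
Take $\lfloor n/4\rfloor$ triples, in which each member has weight $-I$ on the other two. Let $\Omega$ have at most $d$ nonzero blocks. An equilibrium of a triple minimizes the smooth convex function $\|x+x'+x''\|^2$ in each block. It is therefore a global minimizer over the product of balls, and Assumption~\ref{as:zero} holds. Any action $x$ of the head extends to the equilibrium $(x,-x/2,-x/2)$.

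Let $p=4\kappa$. Each triple plays
\[
\sqrt p\,\big(g,\ -g/2+h,\ -g/2-h\big),
\]
where all the vectors $g,h\in\{\pm1\}^k$ are independent and uniform. These actions respect the budget.

The matrix $\E\Sigma$ is at least $pI/2$ on each nonempty neighborhood, and its diagonal blocks have norm at most $5p/4$. Compute the matrices $M_l$ from $\E\Sigma$. If $i$ is the active follower, $M_l$ is zero or has the single nonzero block $-I/2$. If $i$ is in a triple, $M_l$ is zero unless $l$ is the active follower. In that case $\bn{M_l}\le2\bn{\Omega}\le1/2$, because the head of the triple is either in $S_i$ or plays minus the sum of the actions in $S_i$.

For each pair $(i,l)$, the actions of $S_i\cup\{l\}$ are the image of at most $2k(d+1)$ signs under a linear map of norm $O(\sqrt p)$. Apply Lemma~\ref{lem:conc} to the signs. With probability at least $9/10$, all the corresponding submatrices of $\Sigma$ are within $cp/\sqrt d$ of their means in spectral norm. Each $M_l$ then moves by at most $1/(4\sqrt d)$ in spectral norm, and so by at most $1/4$ in $\bn{\cdot}$. Thus Assumption~\ref{as:inc} holds with $\alpha=1/4$ and $\rho\le6\kappa$.

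\paragraph{Games for claim 3.}
Take $r$ pairs, in which each member has weight $ff^\top$ on the other. Assumption~\ref{as:zero} holds and $\dim L=r$. Both members of pair $j$ play $\sqrt{p_j}\,g_jf$, with independent uniform signs $g_j$. Here $p_j=4r\gamma$ for $j\ge2$, and $p_1$ is $4\gamma$ or $4r\gamma$. The joint action is $\Lambda g$ for a matrix $\Lambda$ with column space $L$.

By Lemma~\ref{lem:conc}, $\Sigma\succeq\Lambda\Lambda^\top/2$ with probability at least $9/10$. If $x=\Lambda y$ and $\bn{x}\le1$, then $\|y\|^2\le\sum_j1/p_j\le1/(2\gamma)$. So $\gamma xx^\top\preceq\Lambda\Lambda^\top/2$, and Assumption~\ref{as:cov} holds.

\paragraph{Packings.}
For $0<\theta\le c$ we use five families of matrices $\Omega$. In the table, $m$ is the size of the family, and $p$ is the variance parameter of the heads on which $\Omega$ acts. The first two families use triples and the others use pairs.
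\[
\begin{array}{c|l|c|c|c}
&\text{nonzero blocks of }\Omega&p&\log m\gtrsim&\|\Omega\|_F^2\\\hline
\text{(i)}&\text{entries }\pm\theta/(d\sqrt k)\text{ on }d\text{ fixed heads}&4\kappa&dk^2&k\theta^2/d\\
\text{(ii)}&(\theta/d)ff^\top\text{ on a varying set of }d\text{ heads}&4\kappa&d\log(n/d)&\theta^2/d\\
\text{(iii)}&\pm(\theta/r)ff^\top\text{ on all }r\text{ heads}&4r\gamma&r&\theta^2/r\\
\text{(iv)}&\theta sf^\top/\sqrt k\text{ on head 1, with }s\in\{\pm1\}^k&4\gamma&k&\theta^2\\
\text{(v)}&\theta ff^\top\text{ on head 1, for a varying follower}&4\gamma&\log n&\theta^2
\end{array}
\]
In (i), (iii) and (iv), choose sign patterns greedily so that any two differ in at least a quarter of their entries. A Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of $\{\pm1\}^q$, which gives the stated sizes. In (i) we choose only among sign matrices of spectral norm at most $C\sqrt{dk}$. By Lemma~\ref{lem:conc}, these are at least half of all sign matrices. In (ii) we use the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{Massart}: a set of size $q\ge4d$ has $\exp(cd\log(q/d))$ subsets of size $d$ whose symmetric differences have size at least $d/2$.

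We omit (i), (iii) or (iv) if $dk^2$, $r$ or $k$, respectively, is below an absolute constant. The corresponding term is then dominated by that of (ii) or (v). So we may assume $m\ge16$.

Every family has $\bn{\Omega}\le C\theta\le1/4$, and distinct members satisfy
\begin{equation}\label{eq:sep}
\bn{\Omega-\Omega'}\ge\theta/2 .
\end{equation}
For (i), some row differs in at least $dk/4$ entries, and we test on a vector with entries $\pm1/\sqrt k$. For the other families we test on head actions $\pm f$.

\paragraph{Reduction to testing.}
In each group, apply an orthogonal change of coordinates to the observations. One component is $ag$ plus Gaussian noise, with $a^2=3p/2$ for a triple and $a^2=2p_j$ for pair $j$. The other components are independent of this one and of the followers. Groups on which $\Omega$ does not act contribute no divergence. By Lemma~\ref{lem:kl}, the law of the data under $\Omega$ has divergence at most
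\[
CT\frac{p^2\|\Omega\|_F^2}{\sigma^2(p+\sigma^2)}
\]
from its law under $\Omega=0$. Choose the largest $\theta\le c$ for which this is at most $\frac18\log m$. Fano's inequality shows that no test identifies a uniform member of the family with probability above $\frac18+\frac{\log2}{\log m}\le\frac38$. The learner succeeds with probability at least $\frac23\cdot\frac9{10}>\frac38$. So some output must be correct for two distinct members $\Omega,\Omega'$.

For claim 1, this means that every equilibrium under $\Omega$ is an $\epsilon$-equilibrium under $\Omega'$. At head actions $y$, the active follower can gain $\bn{(\Omega-\Omega')y}$. So $\epsilon\ge b\theta/2$ by \eqref{eq:sep}. Families (i) and (ii) give the two terms of the claim.

For claim 2, use family (ii) with one head in place of $d$. Its members have distinct graphs, and all their edges have Frobenius norm at least $\theta$. So $\beta>\theta$.

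For claim 3, let $x$ be an equilibrium under $\Omega$ with head actions $y$, and let $x'$ be any equilibrium under $\Omega'$. The triangle inequality gives $\bn{(\Omega-\Omega')y}\le\frac54\bn{x-x'}$. By \eqref{eq:sep}, tested on head actions $\pm bf$, the two equilibrium sets are at Hausdorff distance at least $2b\theta/5$. So $\epsilon\ge b\theta/5$. Up to a constant factor and the cap $\theta\le c$, family (iii) gives $\theta^2\ge\sigma^2r/(\gamma T)$. Families (iv) and (v) give $\sigma^2(\gamma+\sigma^2)/(\gamma^2T)$ times $k$ and $\log n$, respectively. The largest of the three values proves the claim. \qed

\section{Proofs of Auxiliary Lemmas}

\subsection{Concentration in fixed subspaces}
\begin{lemma}\label{lem:conc}
Let $\sqrt T\,N$ have $T$ rows and independent centered sub-Gaussian entries with variance proxy $\sigma^2$. Let $U,P,Q$ be fixed matrices with at most $q$ columns. For $s\ge1$ put $\tau=\sqrt{(q+s)/T}$. With probability at least $1-e^{-s}$,
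\[
\|U^\top NQ\|\le C\sigma\tau\|U\|\|Q\|,\qquad
\|P^\top(N^\top N-\E N^\top N)Q\|\le C\sigma^2(\tau+\tau^2)\|P\|\|Q\| .
\]
\end{lemma}
\begin{proof}
This is the standard net argument \cite{Vershynin}. Scale $U,P,Q$ to have norm one, and fix unit vectors $y,y'$. The variable $y^\top U^\top NQy'$ is sub-Gaussian with variance proxy $\sigma^2/T$. The variable $y^\top P^\top(N^\top N-\E N^\top N)Qy'$ is an average of $T$ independent centered products of two sub-Gaussian variables. Each term has sub-exponential norm at most $C\sigma^2$. The sub-Gaussian tail bound and Bernstein's inequality give the two bounds for $y,y'$, except with probability $81^{-q}e^{-s}/2$ each. Take a union bound over $1/4$-nets of the two unit spheres, each of size at most $9^q$. The spectral norm is at most twice the maximum over the nets.
\end{proof}

\subsection{Divergence with bounded latent actions}
\begin{lemma}\label{lem:kl}
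Let $g$ be a uniform sign vector and let $e,e'$ be standard Gaussian vectors, all independent. Suppose that $a^2\le2p$ and $\|\Omega\|\le1/4$. Let $\mathbb P_\Omega$ be the law of $(X,X')=(ag+\sigma e,\ \sqrt p\,\Omega g+\sigma e')$. Then
\[
\mathrm{KL}(\mathbb P_\Omega\,\|\,\mathbb P_0)\le\frac{Cp^2\|\Omega\|_F^2}{\sigma^2(p+\sigma^2)} .
\]
\end{lemma}
\begin{proof}
Revealing $g$ bounds the divergence by $p\|\Omega\|_F^2/(2\sigma^2)$. This suffices if $p\ge\sigma^2$.

Let $p<\sigma^2$ and put $\Theta=\sqrt p\,\Omega/\sigma$. The law of $X$ does not depend on $\Omega$. Given $X$, the signs are independent, with mean vector $\bar g=\tanh(aX/\sigma^2)$. The conditional divergence of $X'/\sigma$ from a standard Gaussian equals $\frac12\|\Theta\bar g\|^2$ plus the divergence of the centered vector $\Theta(g-\bar g)+e'$.

The entries of $\bar g$ are independent and symmetric, with second moment at most $a^2(a^2+\sigma^2)/\sigma^4\le6p/\sigma^2$. So the first term has mean at most $3p^2\|\Omega\|_F^2/\sigma^4$.

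Since $\mathrm{KL}\le\log(1+\chi^2)$, the second term is at most $\log\E\exp(y^\top\Theta^\top\Theta y')$, where $y,y'$ are independent copies of $g-\bar g$ given $X$. By Hoeffding's lemma, replacing $y$ and then $y'$ by standard Gaussian vectors can only increase the expectation. The second term is therefore at most
\[
-\tfrac12\log\det\big(I-(\Theta^\top\Theta)^2\big)\le\|\Theta^\top\Theta\|_F^2\le p^2\|\Omega\|_F^2/\sigma^4 . \qedhere
\]
\end{proof}

\end{document}
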